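\documentclass[conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\DeclareMathOperator{\E}{\mathbb{E}}
\def\T{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{\rm {\em Proof}:}{\hfill$\square$}

\begin{document}
\title{Valid Post-Selections and the Best-of-Two Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops a theory of Post-Selection, the practice of training $n$ networks and keeping one after seeing $m$ validation examples. Weng \cite{Weng24} argued that selecting by validation errors is statistically invalid, since the chosen network is no better than the average one. Call a selection rule {\em valid} if, for every data distribution, the expected test error of its choice is at most the average over the $n$ networks. Which rules based on validation errors are valid? Once the networks are put in random order, only rules that draw two networks at random and discard the rest. This holds exactly, for every $n$ and $m$. For losses with three or more equally spaced values, a valid rule gains no more from $m$ examples than from one. Do the fold errors of cross-validation remove the obstacle? They do not. We also determine the trade-off for nearly valid rules. The obstacle disappears when the rule sees the loss on each example. The optimal regret of a valid rule is then asymptotically $\sqrt{2\ln n/m}$.
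\end{abstract}

\section{Introduction}
\label{SE:intro}

A Post-Selection usually reduces each trained network to one number, its error on a validation set, and then compares these numbers. It may keep the smallest, draw from the top few, apply a softmax, or take a percentile as Ng \cite{Ng97} proposed. We call all such procedures {\em score rules}.

Weng \cite{Weng24} asserted that these procedures are invalid and that cross-validation cannot repair them. His Lost-Luck Theorem says that the luckiest network has the same expected test error as every other one. That equality can fail in both directions, as Section~\ref{SE:Post} shows. His benchmark, the average of all trained networks, is nevertheless a natural one. A blind choice attains it without any validation data.

How much can a Post-Selection gain if it must never lose to a blind choice?

Bahadur and Goodman \cite{Bahadur52} showed that taking the best score is optimal among symmetric rules for standard families of independent populations. Networks are scored on the same examples, however, and the dependence among their mistakes is unknown.

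Bhaskara et al.\ \cite{Bhaskara26} studied the closest question. Given one observation of each of $n$ values, they seek admissible rules that dominate a benchmark such as the blind choice. They leave the case of several observations as a further question. Schlag \cite{Schlag98} and B\"orgers et al.\ \cite{Borgers04} characterized one-step learning rules that improve in every environment, and found that such rules respond linearly to payoffs. In adversarial online learning, Even-Dar et al.\ \cite{EvenDar08} and Kapralov and Panigrahy \cite{Kapralov11} traded regret to the best expert against regret to a baseline. None of these results, as far as we know, determines what the totals on a shared sample allow.

The contributions are as follows.

(1) Best-of-Two Theorem. Every valid symmetric score rule compares a single random pair of networks. Keeping the better of that pair is optimal among these rules, for all distributions simultaneously. With graded losses, even this rule is too ambitious.

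(2) Cross-validation. A valid rule that sees the errors on any number of folds still finds a perfect network among useless ones with probability at most $2/n$.

(3) Nearly valid rules. A score rule with regret $r$ must sometimes lose to the average by $m^{-1/2}e^{-\Theta(mr^2)}$. The order of the exponent is attained.

(4) Valid rules. With the example-by-example losses, validity is compatible with regret $\sqrt{2\ln n/m}+\ln n/m$, and the constant $\sqrt2$ is optimal. The rule uses a known online update.

Sections~\ref{SE:Post} and~\ref{SE:Proto} give the model. Sections~\ref{SE:Two} to~\ref{SE:Valid} prove the four results in order. Section~\ref{SE:Report} discusses reporting, and Section~\ref{SE:conclusions} concludes.

\section{Post-Selection from Scores}
\label{SE:Post}

Let $n\ge2$ networks be trained on a fit set and then held fixed. A random example produces a {\em row} $z=(z_1,\dots,z_n)\in[0,1]^n$, where $z_i$ is the loss of network $i$. Let $P$ be the law of the row. The test errors, their average and their minimum are
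\[
e_i=\E z_i,\qquad \bar e=\frac1n\sum_i e_i,\qquad e_*=\min_i e_i .
\]
The validation set gives a {\em table} of $m\ge1$ independent rows with law $P$. The validation error $\hat e_i$ is the mean of column $i$.

Until Section~\ref{SE:Valid}, losses lie in $\{0,1/q,\dots,1\}$ for an integer $q\ge1$. The {\em score} of network $i$ is the integer $S_i=qm\hat e_i$. The case $q=1$ is the zero-one loss. Every law on $\{0,1\}^n$ can occur: let the input be $z$, let the label be $0$, and let network $i$ output $z_i$.

The luckiest network can be better than the average, for example when one network is perfect and the others always err. It can also be worse. Let networks 1 and 2 be identical with error $\frac12-\epsilon$, and let network 3 be right exactly when they are wrong. For odd $m$, network 3 is the luckiest with probability tending to $\frac12$ as $\epsilon\to0$. A blind choice picks this inferior network with probability only $\frac13$.

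\section{Selection Protocols}
\label{SE:Proto}

A {\em rule} maps the table to a probability vector $w$ and selects network $i$ with probability $w_i$. Its risk is $R(P)=\sum_i e_i\E w_i$. We measure it by
\[
\mbox{regret}=\sup_P\,(R-e_*),\qquad \mbox{harm}=\sup_P\,(R-\bar e).
\]
The rule is {\em valid} if $R\le\bar e$ for all $P$. It is a {\em score rule} if $w$ depends only on $S=(S_1,\dots,S_n)$.

The {\em symmetrization} of a rule applies it after putting the networks in uniformly random order. A rule is {\em symmetric} if it equals its symmetrization. When the networks come from independent, identically distributed seeds, symmetrization does not change the risk averaged over seeds.

A {\em duel} draws a uniformly random pair $\{i,j\}$ and selects $i$ with probability $\varphi(S_i,S_j)$, where $\varphi\ge0$ and $\varphi(s,s')+\varphi(s',s)=1$. Thus
\begin{equation}
\label{EQ:duel}
w_i(s)=\frac{2}{n(n-1)}\sum_{j\ne i}\varphi(s_i,s_j)\le\frac2n .
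\end{equation}
{\em Best-of-two} is the duel in which the smaller score wins, with a fair coin for equal scores.

\section{Best-of-Two Theorem}
\label{SE:Two}

We turn validity into linear equations for a score rule and then solve them.

\subsection{Tied Networks}

Call $P$ a {\em tie} if $e_1=\dots=e_n$, and put $G_i(P)=\E w_i-1/n$. Then $\sum_iG_i=0$ and $R-\bar e=\sum_ie_iG_i$. The first step follows the classical argument that an unbiased test is similar on the boundary \cite{Lehmann05}.

Let $P$ be a tie with full support. Move mass $\epsilon$, of either sign, from the zero row to the row that is $1$ at $i$ and $0$ elsewhere. The new law $P_\epsilon$ changes $e_i$ by $\epsilon$ and leaves the other errors fixed. Validity gives $\epsilon G_i(P_\epsilon)\le0$. Letting $\epsilon\to0$ from both sides, we get
\begin{equation}
\label{EQ:tie}
G_i(P)=0 .
\end{equation}

Represent a signed measure $P$ by the polynomial
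\[
f_P(x)=\sum_zP(z)\prod_jx_j^{qz_j}.
\]
Define a linear functional $L_i$ by $L_i(x^s)=w_i(s)-1/n$, for $s\in\{0,\dots,qm\}^n$. For a law $P$, the generating function of $S$ is $f_P^m$, so $G_i(P)=L_i(f_P^m)$.

Change variables to $u_j=x_j-1$. The coefficient of $u_j$ in $f_P$ is $qe_j$. Let $\T$ be the space of polynomials of degree at most $q$ in each $u_j$ whose $n$ linear coefficients agree. It is spanned by
\[
1,\qquad \sigma=u_1+\dots+u_n,
\]
and the monomials $u^\alpha$ with $|\alpha|=\sum_j\alpha_j\ge2$ and $\max\alpha\le q$. Let $\T^d$ be the span of all products of $d$ elements of $\T$. Since $1\in\T$, these spaces increase with $d$.

The positive multiples of the ties near a given full-support tie form an open subset of $\T$. By Eq.~\eqref{EQ:tie}, the homogeneous polynomial map $f\mapsto L_i(f^m)$ vanishes there, hence on all of $\T$. By polarization, $m$th powers span $\T^m$. Therefore
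\begin{equation}
\label{EQ:kill}
L_i(f)=0\quad\mbox{for all }f\in\T^m .
\end{equation}
The space $\T^m$ is invariant under permutations of the variables. So the symmetrized rule also satisfies Eq.~\eqref{EQ:kill}.

\subsection{Three Networks Cannot Interact}

Let $q=1$. We identify three families of elements of $\T^m$.

{\em (a) Every monomial $u^\alpha$ that involves at least three variables lies in $\T^d$, where $d=\max\alpha$.}

We use induction on $d$. Suppose first that $|\alpha|\ge2d$, which includes the case $d=1$. List the factors of $u^\alpha$ with equal variables adjacent, and deal them cyclically into $d$ groups. Each group gets at least two factors and no repeated variable. Its product lies in $\T$, as required.

Suppose next that $|\alpha|<2d$, say $\alpha_1=d$. The other exponents sum to at most $d-1$, and at least two of them are positive. Hence $d\ge3$ and each other exponent is at most $d-2$. Put $g=u^\alpha/u_1$. Then
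\[
u^\alpha=\sigma g-\sum_{j\ge2}u_jg .
\]
The monomials $g$ and $u_jg$, $j\ge2$, involve at least three variables and have largest exponent $d-1$. They lie in $\T^{d-1}$ by induction, so $u^\alpha\in\T^d$.

{\em (b) If $j\ne l$ and $1\le p,p'\le m$, then $u_j^pu_l^{p'}+u_j^{p'}u_l^p\in\T^m$.}

This symmetric polynomial is a combination of products $(u_ju_l)^a(u_j+u_l)^b$ with $a\ge1$ and $a+b\le m$. Each product differs from $(u_ju_l)^a\sigma^b\in\T^m$ only by monomials covered by (a).

{\em (c) If $1\le p\le m$, then $\sum_ju_j^p\in\T^m$.}

Indeed, $\sigma^p-\sum_ju_j^p$ is a combination of the polynomials in (a) and (b).

\subsection{Only a Duel Remains}

These three facts lead to the main result.

\begin{theorem}[Best of Two]
\label{TM:two}
Consider the zero-one loss, with any $n\ge2$ and $m\ge1$. The symmetrization of every valid score rule is a duel. Best-of-two is valid, and for every $P$ its risk is the smallest among all valid symmetric score rules. Every valid score rule has regret at least $1-2/n$.
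\end{theorem}
\begin{proof}
Symmetrize the rule and write $L=L_1$. This functional vanishes on $\T^m$ and is invariant under permutations of $u_2,\dots,u_n$. Its values on monomials are as follows, with $1\le p,p'\le m$.

We have $L(1)=0$. By (a), $L$ vanishes on monomials in three or more variables. For distinct $j,l\ge2$, the number $L(u_j^pu_l^{p'})$ is symmetric in $(p,p')$ by invariance and antisymmetric by (b), so it is zero. The numbers
\[
A(p)=L(u_j^p),\qquad B(p,p')=L(u_1^pu_j^{p'})
\]
do not depend on $j\ge2$. By (b), $B$ is antisymmetric. By (c), $L(u_1^p)=-(n-1)A(p)$.

Expanding $x^s=\prod_j(1+u_j)^{s_j}$ now gives
\[
w_1(s)=\frac1n+\sum_{j\ge2}g(s_1,s_j),
\]
where the antisymmetric function $g$ is
\begin{align*}
g(a,b)={}&\sum_pA(p)\left[\binom bp-\binom ap\right]\\
&+\sum_{p,p'}B(p,p')\binom ap\binom b{p'} .
\end{align*}
Since $w_1(a,b,\dots,b)\ge0$, we have $g\ge-1/(n(n-1))$. Antisymmetry gives the corresponding upper bound. Hence $\varphi=\frac12+\frac12n(n-1)g$ defines a duel, and Eq.~\eqref{EQ:duel} holds for $i=1$. By symmetry it holds for all $i$.

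Next, fix a pair with $e_i\le e_j$, and let $p(a,b)=\Pr(S_i=a,S_j=b)$. In these two columns the row $(0,1)$ is at least as likely as the row $(1,0)$. A two-column table with scores $a<b$ has more rows of the first kind, so exchanging its columns cannot increase its probability. Thus $p(a,b)\ge p(b,a)$. The expected error of the winner is $(e_i+e_j)/2$ minus
\[
(e_j-e_i)\sum_{a<b}\big(\varphi(a,b)-\tfrac12\big)\big(p(a,b)-p(b,a)\big).
\]
Best-of-two maximizes every term and makes it nonnegative. Averaging over pairs proves its validity and optimality.

Finally, let one network be perfect and let all others always err. By Eq.~\eqref{EQ:duel}, for some position of the perfect network, the original rule selects it with probability at most $2/n$.
\end{proof}

\subsection{Weaker Requirements Do Not Help}

First, suppose that $R\le\bar e$ is required only on a relatively open set of laws containing a tie. An example is a small neighborhood of independent networks with equal errors. Such a set contains a full-support tie, obtained by mixing in a little of the uniform law. The derivation of Eq.~\eqref{EQ:kill} used only a neighborhood of one such tie. So the symmetrized rule is still a duel.

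Second, suppose that $R\le\bar e$ is required only on average over independent seeds, for every seed distribution and data distribution. Let the seeds draw $n$ times from a pool of $n$ networks with row law $P$, using probabilities $\pi_1,\dots,\pi_n$. Let $Q_i$ be the probability that a copy of pool member $i$ is selected. The requirement is $\sum_ie_i(Q_i-\pi_i)\le0$.

At a full-support tie, the perturbation used for Eq.~\eqref{EQ:tie} gives $Q_i=\pi_i$. As homogeneous polynomials in $\pi$, this says $Q_i=\pi_i(\sum_j\pi_j)^{n-1}$. The coefficient of $\pi_1\cdots\pi_n$ is $(n-1)!$ on the right. On the left it is $n!\,\E w_i$, where $w$ is the symmetrized rule. So Eq.~\eqref{EQ:tie} holds, and that rule is again a duel.

Consequently, if a score rule guarantees that training $n$ networks is never worse than training one, then it is never better than training two and keeping the luckier.

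\subsection{Graded Losses}

One intermediate loss value, such as half credit for abstaining, restricts the rule much further.

\begin{theorem}[One Example]
\label{TM:one}
Let $q\ge2$. The symmetrization of every valid score rule has the form
\[
w_i=\frac1n+\lambda\Big(\frac1n\sum_j\hat e_j-\hat e_i\Big),
\qquad 0\le\lambda\le\frac1{n-1}.
\]
Its risk is $\bar e-\lambda\sum_i(e_i-\bar e)^2$. The same formula attains this risk with a single validation example.
\end{theorem}
\begin{proof}
We show by induction on $d$ that $u^\alpha\in\T^d$ whenever $|\alpha|\ge2$ and $\max\alpha\le qd$. This is clear if $\max\alpha\le q$. Otherwise $d\ge2$. Put $\beta_j=\min(\alpha_j,q)$, so that $u^\beta\in\T$. If $|\alpha-\beta|\ge2$, induction applies to $\alpha-\beta$.

In the remaining case one exponent $\alpha_j$ equals $q+1$ and the others are at most $q$. If another variable $u_l$ occurs, both $u_ju_l$ and $u^\alpha/(u_ju_l)$ lie in $\T$. If none occurs, use
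\[
u_j^{q+1}=\sigma u_j^q-\sum_{l\ne j}u_j^qu_l\in\T^2 .
\]

By Eq.~\eqref{EQ:kill}, $w_i(s)-1/n$ is therefore linear in $s$, with coefficients summing to $L_i(\sigma)=0$. Symmetry gives the stated form, and taking expectations gives the risk. Validity forces $\lambda\ge0$. Nonnegativity of $w_1$ at $\hat e=(1,0,\dots,0)$ forces $\lambda\le1/(n-1)$.
\end{proof}

\section{Cross-Validated Post-Selection}
\label{SE:CV}

With $k$-fold cross-validation, each candidate is retrained $k$ times and receives $k$ scores. Following \cite{Weng24}, we regard the candidate as the collection of its $k$ networks. Its error $e_i$ is the mean of their test errors.

We use the zero-one loss and the following model. Fold $v$ has $m_v\ge1$ rows with law $P_v$, and all rows are independent. The laws may differ, since the networks differ. A rule is valid if $R\le\bar e$ for all $(P_1,\dots,P_k)$. This model is the special case of cross-validation in which each network is determined by a fixed seed for its fold. A guarantee for all learners and seeds must cover it.

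\begin{theorem}[Cross-Validated Post-Selection]
\label{TM:CV}
Suppose that a valid rule depends only on the $nk$ fold scores. If one candidate is perfect and all others always err, the rule selects the perfect one with probability at most $2/n$. This holds for any number and sizes of folds.
\end{theorem}
\begin{proof}
Number the distinguished candidate 1, and let all others be identical. In fold $v$, let $a_v$ and $b_v$ be the two error rates, and let $\kappa_v$ be the covariance of the two losses. Let $G(a,b,\kappa)$ be the probability of selecting candidate 1, minus $1/n$. It is a polynomial, and
\[
R-\bar e=\frac1k\sum_v(a_v-b_v)\,G .
\]
Let $H$ be the hyperplane $\sum_va_v=\sum_vb_v$. Validity on both sides of $H$ gives $G=0$ on $H$ near $a_v=b_v=\frac12$, $\kappa_v=0$. Hence $G=0$ on all of $H$, for all $\kappa$.

Omit the fold index for a moment. In the shifted variables $u,u'$, one row has generating function $f=f_0+\kappa uu'$, where $f_0=(1+au)(1+bu')$. The binomial theorem gives
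\[
f^m=\sum_{j=0}^m\binom mj\Big(\frac{(m-j)!}{m!}\Big)^2\kappa^j(\partial_a\partial_b)^jf_0^m .
\]
Put $G_0=G(a,b,0)$. Comparing coefficients of $\kappa$ shows that $\prod_v(\partial_{a_v}\partial_{b_v})^{j_v}G_0$ vanishes on $H$ for all $j_v\ge0$. If some $j_v>m_v$, this derivative is identically zero.

Write $a_v=g_v+d_v$, $b_v=g_v-d_v$ and $D_v=\partial_{d_v}$. Then $D_v^2=\partial_{g_v}^2-4\partial_{a_v}\partial_{b_v}$. A derivative tangent to $H$ preserves vanishing on $H$, and each $\partial_{g_v}$ is tangent. Therefore
\begin{equation}
\label{EQ:even}
\prod_vD_v^{2j_v}G_0=0\quad\mbox{on }H .
\end{equation}

Fix $v$. The derivative $\tau=D_v-D_1$ is also tangent, so $\tau D_1^{2j}G_0$ and $\tau^2D_1^{2j}G_0$ vanish on $H$. Since $2\tau D_1=D_v^2-D_1^2-\tau^2$, so does $\tau D_1^{2j+1}G_0$. Thus the polynomial $\tau G_0$ and all its derivatives in the transversal direction $D_1$ vanish on $H$. Hence $\tau G_0\equiv0$.

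So $G_0$ depends on $d$ only through $\sum_vd_v$. By Eq.~\eqref{EQ:even} it is odd in that sum. For $a,b\in[0,1]^k$ we conclude that
\[
G_0(a,b)=-G_0(b,a)\le1/n .
\]
Take all $a_v=0$ and all $b_v=1$.
\end{proof}

The proof needs the folds to be allowed to differ, but arbitrarily small differences suffice.

\section{Nearly Valid Post-Selection}
\label{SE:Near}

A user may tolerate a little harm in return for a small regret. The next theorem gives the rate of exchange, for a single validation set.

\begin{theorem}[Harm versus Regret]
\label{TM:near}
Consider the zero-one loss and $n\ge3$. There are absolute constants $c,C>0$ with the following properties.

(i) If $0<r\le1/800$, every score rule with regret at most $r$ has harm at least $c\,m^{-1/2}e^{-Cmr^2}$.

(ii) If $r\ge4\sqrt{\ln(2n)/m}$, some score rule has regret at most $r$ and harm at most $m^{-1/2}e^{-mr^2/16}$.
\end{theorem}
\begin{proof}
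For (i), we express an average of laws with unequal errors as an average of ties with complex weights.

Let networks $2,\dots,n$ be identical. Let $\psi(j,l)$ be the probability of selecting network 1 when its score is $j$ and theirs is $l$. Put $L(x^jy^l)=\psi(j,l)-1/n$. With $X=\frac{x-1}{x+1}$ and $Y=\frac{y-1}{y+1}$, define
\begin{align*}
f=\tfrac14(x+1)(y+1)\big[M&+g(X+Y)\\
&+d(X-Y)+\gamma XY\big],
\end{align*}
and let $G(M,g,d,\gamma)=L(f^m)$. This is homogeneous of degree $m$. For $M=1$, the four coefficients of $f$ are
\[
\tfrac14(1\pm2g+\gamma),\qquad\tfrac14(1\pm2d-\gamma).
\]
If $|g|,|d|\le\frac18$ and $|\gamma|\le\frac12$ are real, these are probabilities, each at least $\frac1{16}$. Then $e_1-e_2=d$ and $R-\bar e=dG$.

{\em Step 1: Real ties.} Let $h>0$ be any upper bound on the harm, and put $\epsilon=(h\sqrt m)^{1/2}$. We may assume $\epsilon\le\frac18$. In the above range, one row has Fisher information at most $8$ for $d$. Since $\psi$ has variance at most $\frac14$, the Cauchy--Schwarz inequality gives $|\partial_dG|\le\sqrt{2m}$. Using $dG\le h$ at $d=\pm\epsilon/\sqrt m$, we get
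\begin{equation}
\label{EQ:small}
|G(1,g,0,\gamma)|\le3\epsilon .
\end{equation}

{\em Step 2: Unequal errors.} Put $\delta=100r\le\frac18$, and let $t$ be uniform on $[-1,1]$. At $g=\gamma=0$ and $d=t\delta$ with $t\le-0.1$, the regret bound forces $\E\psi\ge0.9$. Hence
\begin{equation}
\label{EQ:large}
\E_tG(1,0,t\delta,0)\ge0.45\cdot0.9-\tfrac13>\tfrac1{15}.
\end{equation}

{\em Step 3: A spherical mean.} Let $\theta$ be an independent uniform angle and let $\rho=\sqrt{1-t^2}$. Then $\omega=(\rho\cos\theta,\rho\sin\theta,t)$ is uniform on the sphere. For real $v$, and hence for complex $v$ with the bilinear product,
\[
\E(1+\omega\cdot v)^m=\sum_j\binom m{2j}\frac{(v\cdot v)^j}{2j+1}.
\]
Choose
\[
v=\big(8\delta^2-\tfrac18XY,\ \mathrm i(8\delta^2+\tfrac18XY),\ \delta(X+Y)\big).
\]
Then $v\cdot v=\delta^2(X-Y)^2$, so the sum equals $\E_t(1+t\delta(X-Y))^m$. Multiply by $((x+1)(y+1)/4)^m$ and apply $L$. This gives
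\begin{equation}
\label{EQ:sphere}
\E_tG(1,0,t\delta,0)=\E_{t,\theta}\Gamma_t(e^{\mathrm i\theta}),
\end{equation}
where
\[
\Gamma_t(\zeta)=G\Big(1+8\delta^2\rho\zeta,\ t\delta,\ 0,\ -\frac{\rho}{8\zeta}\Big).
\]
The function $\Gamma_t$ is holomorphic for $\zeta\ne0$. On the annulus $\frac12\le|\zeta|\le2$, its parameters satisfy $|M|\le1+16\delta^2$, $|g|\le\delta$ and $|\gamma|\le\frac14$. For real $\zeta\in[\frac12,2]$ we also have $M\ge1$. There, homogeneity and Eq.~\eqref{EQ:small} give $|\Gamma_t(\zeta)|\le3\epsilon e^{16m\delta^2}$.

{\em Step 4: Complex ties.} We bound $\Gamma_t$ on the whole annulus. Substitute $x=e^{2\xi}$ and $y=e^{2\xi'}$, so that
\begin{align*}
e^{-\xi-\xi'}f={}&M\cosh\xi\cosh\xi'+\gamma\sinh\xi\sinh\xi'\\
&+g(\sinh\xi\cosh\xi'+\cosh\xi\sinh\xi').
\end{align*}
Put $A=|\cosh\xi|^2+|\cosh\xi'|^2$ and $B=|\sinh\xi|^2+|\sinh\xi'|^2$. The inequalities $ab\le(a^2+b^2)/2$ and $|g|ab\le a^2/8+2g^2b^2$ give
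\[
|e^{-\xi-\xi'}f|\le(1+20\delta^2)(A/2+B/4).
\]
Let $\xi,\xi'$ have real parts $\pm m^{-1/2}$ and imaginary parts $\phi,\phi'\in[-\frac\pi2,\frac\pi2]$. Then
\begin{align*}
\frac A2+\frac B4&=1+\tfrac32\sinh^2(m^{-1/2})-\tfrac14(\sin^2\phi+\sin^2\phi')\\
&\le\exp\big(\tfrac3m-\tfrac14(\sin^2\phi+\sin^2\phi')\big).
\end{align*}
The mean of $e^{-m\sin^2\phi/4}$ over $\phi$ is $O(m^{-1/2})$. Apply Cauchy's formula, choosing the two signs separately for each coefficient. The coefficient of $x^jy^l$ in $f^m$ has modulus at most
\[
O(m^{-1})\,e^{20m\delta^2}\,e^{-(|m-2j|+|m-2l|)/\sqrt m}.
\]
The last factor sums to $O(m)$ over $j,l$. Since $|L(x^jy^l)|\le1$, we get $|\Gamma_t|\le K$ on the annulus, where $K=C_1e^{20m\delta^2}$ and $C_1\ge1$ is absolute.

{\em Step 5: Interpolation.} We use the classical two-constants argument. On the rectangle $|s|\le\ln2$, $0\le\theta\le2\pi$, consider the harmonic function
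\[
U=\frac{\cos(as)\cosh(a(\theta-\pi))}{\cosh(a\pi)},\qquad a=\frac{\pi}{2\ln2}.
\]
It lies in $[0,1]$ and vanishes for $s=\pm\ln2$. By Steps 3 and 4,
\[
\ln|\Gamma_t(e^{s+\mathrm i\theta})/K|\le U\ln(3\epsilon)
\]
on the boundary. The left side is subharmonic, so the inequality holds inside. At $s=0$ we have $U\ge\vartheta:=1/\cosh(a\pi)$. Eqs.~\eqref{EQ:large} and~\eqref{EQ:sphere} now give
\[
\tfrac1{15}\le C_1e^{20m\delta^2}(3\epsilon)^\vartheta .
\]
Since $h=\epsilon^2/\sqrt m$ and $\delta=100r$, this proves (i).

For (ii), select a luckiest network if its validation error is at least $r/2$ below the mean validation error. Otherwise choose blindly. Put $Z=2\max_i|\hat e_i-e_i|$. Hoeffding's bounds give $\Pr(Z>s)\le2ne^{-ms^2/2}$ and $\E Z\le\sqrt{2\ln(2n)/m}\le r/2$.

In the first case, the selected error exceeds $e_*$ by at most $Z$ and exceeds $\bar e$ by at most $Z-r/2$. In the second case its conditional mean is $\bar e$, and $\bar e\le e_*+Z+r/2$. So the regret is at most $r$, and the harm is at most
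\[
\int_{r/2}^\infty2ne^{-ms^2/2}\,ds\le\frac{4n}{mr}e^{-mr^2/8}\le\frac{e^{-mr^2/16}}{\sqrt m}.
\]
\end{proof}

In particular, a score rule with regret $O(m^{-1/2})$ has harm of the same order. A threshold makes the harm small, at a logarithmic cost in regret.

\section{Valid Post-Selection}
\label{SE:Valid}

We now let the rule read the rows $z^{(1)},\dots,z^{(m)}$. Start from the uniform vector $w^{(0)}$, update
\begin{equation}
\label{EQ:update}
w_i^{(t)}=w_i^{(t-1)}\Big(1+\eta\big(w^{(t-1)}\!\cdot z^{(t)}-z_i^{(t)}\big)\Big),
\end{equation}
and select from $w^{(m)}$. For $0<\eta<1$, each $w^{(t)}$ is a probability vector.

Eq.~\eqref{EQ:update} is the Prod update \cite{CesaBianchi07} applied to excess losses \cite{Gaillard14}. It is also a discrete replicator step, whose improvement property is familiar from \cite{Schlag98,Borgers04}. The upper bound below combines those two analyses.

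\begin{theorem}[Optimal Valid Post-Selection]
\label{TM:valid}
Let $\beta=\sqrt{2\ln n/m}$ and $\eta=\beta/(1+\beta)$. For all losses in $[0,1]$, the test error selected by Eq.~\eqref{EQ:update} is stochastically no larger than that of a blind choice. In particular the rule is valid. Its regret is at most
\[
\sqrt{\frac{2\ln n}{m}}+\frac{\ln n}{m}.
\]
Conversely, as $n\to\infty$ with $\ln n/m\to0$, every valid rule has regret at least $(1-o(1))\sqrt{2\ln n/m}$, even for the zero-one loss.
\end{theorem}
\begin{proof}
Fix $x$ and let $I=\{i:e_i\le x\}$. Given the current weights $w$, one step changes the weight of $I$ in expectation by
\[
\eta\sum_{i\in I,\ j\notin I}w_iw_j(e_j-e_i)\ge0 .
\]
This proves the stochastic ordering. It also shows that $R_t=\sum_ie_i\E w_i^{(t)}$ is nonincreasing in $t$.

For $y\ge-\eta$, we have $\ln(1+y)\ge y-y^2/(2(1-\eta))$. The logarithm of a best network's weight grows by at most $\ln n$ in total. Therefore
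\[
\ln n\ge\eta\sum_{t=0}^{m-1}(R_t-e_*)-\frac{m\eta^2}{2(1-\eta)} .
\]
Since $R_t\ge R_m$, we get
\[
R_m-e_*\le\frac{\ln n}{\eta m}+\frac\beta2=\beta+\frac{\ln n}m .
\]

For the converse, let network 1 err with probability $(1-\Delta)/2$, and let all others err exactly when it does not. Let $p(\Delta)$ be the probability of selecting network 1. Then $R-\bar e=-\Delta(p(\Delta)-1/n)$, so validity for both signs of $\Delta$ gives $p(0)=1/n$.

Fix $\epsilon\in(0,1)$ and take $\Delta=(1-\epsilon)\beta$. Let $\ell$ be the log-likelihood ratio of the table against $\Delta=0$. Under $\Delta$, it has mean $((1-\epsilon)^2+o(1))\ln n$ and variance $O(\ln n)$. By Chebyshev's inequality,
\[
p(\Delta)\le\Pr\big(\ell>(1-\epsilon)\ln n\big)+n^{1-\epsilon}p(0)\to0 .
\]
The regret is at least $\Delta(1-p(\Delta))$, and $\epsilon$ is arbitrary.
\end{proof}

The standard regret bound for the luckiest network is $\sqrt{\ln n/(2m)}$. A valid rule asymptotically matches that bound with four times as many examples, and cannot do so with a smaller factor.

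The rule also works in the model of Section~\ref{SE:CV}. Average one fresh row from each fold at every step. These averages are independent and identically distributed with mean $(e_1,\dots,e_n)$. So Theorem~\ref{TM:valid} applies with $m=\min_vm_v$.

\section{Reporting Issues}
\label{SE:Report}

\subsection{Ranked Errors Are Not Enough}

Weng \cite{Weng24} asks for the average and five percentiles of the validation errors. By Theorem~\ref{TM:two}, even the complete list does not let a reader make a valid choice better than best-of-two. The table of losses does. By Theorem~\ref{TM:valid}, every percentile of the selected test error is then at most the corresponding percentile under a blind choice. Whether a short summary, such as all pairwise disagreement counts, supports a valid rule with optimal regret is left open.

\subsection{Selection Is Not a Test}

Validity concerns the true error of the selected network. Its validation error can still be optimistic, so a valid Post-Selection does not replace an independent test.

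\section{Conclusions}
\label{SE:conclusions}

The claim that Post-Selection by validation errors is invalid has a precise form, with one exception. (A) A symmetric score rule that never loses to the average can only compare two random networks. With graded losses, it gains nothing beyond one example. (B) Fold scores do not lift the $2/n$ barrier, and a score rule with regret $r$ pays a harm whose exponent has order $mr^2$. (C) These limits come from reducing each network to its scores. A rule that reads the individual losses can be valid and have regret of the optimal order.

\end{document}
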